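# Source-guided Discrepancy for All Anchors without Enumerating Pairs of Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

The *source-guided discrepancy (S-disc)* of Kuroki et al. compares two domains by maximizing over one hypothesis while a second one, the *anchor*, stays fixed. The older $\mathcal X$-disc maximizes over both. A class of VC dimension $d$ can label $n$ points in about $n^d$ ways, so releasing the anchor appears to raise the cost to $n^{2d}$. We show that this squaring is avoidable. For every class of VC dimension $d$, the empirical S-disc of all anchors, and hence $\mathcal X$-disc, can be computed exactly in time $n^{5d/4+O(1)}$. For ample classes, which include all classes attaining the Sauer–Shelah bound, the time is $n^{d+O(1)}$, which is optimal up to the additive constant. The algorithm uses no geometry and relies on algebraic cancellation. We also prove that dynamic programs built from maxima and additions of constants need $n^{2d-O(1)}$ steps for the version with offsets that our algorithm solves.

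## 1 Introduction

Guarantees for unsupervised domain adaptation depend on a discrepancy between the source and target distributions. The classical choice is the largest change, from one domain to the other, in the disagreement of two hypotheses (Mansour, Mohri, and Rostamizadeh 2009; Ben-David et al. 2010). Kuroki et al. (2019) call it $\mathcal X$-disc. Their S-disc fixes one of the two hypotheses to the source risk minimizer $h_{\mathrm S}^*$, and one of their arguments for it is that a search over pairs becomes a search over single hypotheses.

Once the inputs are given, the source labels affect S-disc only by selecting the anchor. This suggests a question: **what does it cost to compute S-disc for every anchor at once?** The maximum of these values is $\mathcal X$-disc, so the answer limits how much computation the source labels can save. It also matters for S-disc itself. The consistency theorem of Kuroki et al. concerns the unknown anchor $h_{\mathrm S}^*$, whereas their algorithm substitutes a learned one. Knowing the value at every plausible anchor gives a valid interval for the true S-disc.

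Treating the anchors one by one squares the cost of exhaustive search. We show that bounded VC dimension alone lets the anchors share most of this work. Our contributions are the following.

- For every class of VC dimension $d$, we compute S-disc for all anchors in time $n^{5d/4+O(1)}$ (Theorem 2). To our knowledge, no exponent $cd+O(1)$ with $c<2$ was known in this generality, even for $\mathcal X$-disc alone.
- For ample classes, we reach the exponent $d+O(1)$ (Theorem 3).
- We derive algorithms for several related quantities, including a confidence interval for the true S-disc (Corollary 4).
- We prove an unconditional $n^{2d-O(1)}$ lower bound for max-plus dynamic programs, which holds even for an ample class (Theorem 11).

## 2 Problem Setting and Notation

We consider binary classification with the 0-1 loss and a hypothesis class $\mathcal H$ of VC dimension at most $d\ge1$. We have $n_{\mathrm S}$ source points, labeled by $f_{\mathrm S}$, and $n_{\mathrm T}$ unlabeled target points. For $\mathrm D\in\{\mathrm S,\mathrm T\}$, let $R_{\mathrm D}(g,h)$ be the probability that $g$ and $h$ disagree in domain $\mathrm D$, and let $\widehat R_{\mathrm D}(g,h)$ be its empirical version. S-disc is
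$$\varsigma=\sup_{h\in\mathcal H}|R_{\mathrm T}(h,h_{\mathrm S}^*)-R_{\mathrm S}(h,h_{\mathrm S}^*)|.$$

Index the pooled sample by $[n]=\{1,\dots,n\}$, where $n=n_{\mathrm S}+n_{\mathrm T}$. We identify a hypothesis with the set of indices it labels positive, and also with the indicator vector of that set. Put $q=\operatorname{lcm}(n_{\mathrm S},n_{\mathrm T})$. Give each target point the weight $w_i=q/n_{\mathrm T}$ and each source point the weight $w_i=-q/n_{\mathrm S}$. With $w(e)=\sum_{i\in e}w_i$,
$$\widehat R_{\mathrm T}(g,h)-\widehat R_{\mathrm S}(g,h)=w(g\triangle h)/q .\tag{1}$$

The class is given as the list $H\subseteq\{0,1\}^n$ of its distinct patterns on the sample. This list can be built one coordinate at a time with $O(n|H|)$ calls to a consistency oracle. For $U\subseteq[n]$, the set of restrictions to $U$ is $H|_U$, and $\operatorname{sh}(H)$ is the family of sets shattered by $H$. The Sauer–Shelah lemma gives
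$$\bigl|H|_U\bigr|\le(|U|+1)^d .\tag{2}$$

We always have $|H|\le|\operatorname{sh}(H)|$, and $H$ is called *ample* when equality holds (Bandelt et al. 2006). Examples are downward-closed families and *maximum* classes, which have VC dimension $d$ and exactly $\sum_{s\le d}\binom ns$ members.

Throughout, $d$ is fixed. The notation $\widetilde O$ hides a constant depending on $d$ and a factor $(\log n)^{O(d)}$. An $O(1)$ in an exponent is an absolute constant.

## 3 Related Work

Mansour, Mohri, and Rostamizadeh (2009) treated the 0-1 discrepancy algorithmically in one dimension. Later measures avoid the pair search by fixing one hypothesis (Kuroki et al. 2019; Zhang et al. 2019) or both (Lee et al. 2019). Chandrasekaran et al. (2024) proved that the pairwise discrepancy is hard to compute in general, and gave testers for anchored versions under distributional assumptions.

Pairs of linear classifiers can be optimized by geometric methods (Glazenburg et al. 2024; Nuntasombat, Phetmak, and Fakcharoenphol 2026). Our subject is arbitrary classes, and we do not claim to improve on what geometry gives for special ones.

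For an $N\times N$ matrix of VC dimension $d$, spanning trees with few crossings speed up matrix–vector products by about $N^{1/d}$ (Anand, van den Brand, and McCarty 2025). When $N\approx n^d$, a saving of this size changes the exponent $2d$ only by an additive constant.

The closest earlier algorithm is the *fast intersection transform* of Björklund et al. (2008). For each set in one family, it counts the sets in a second family by intersection size. Up to polynomial factors, its cost is the total size of the downward closures of the two families. This gives $n^{d+O(1)}$ for downward-closed classes, but is exponential as soon as one hypothesis labels half of the sample positive. We compute a weighted form of the same transform, with a cost governed by VC dimension.

## 4 The S-disc Profile

**Definition 1 (S-disc profile).** The profile is the function on $H$ given by
$$\widehat\varsigma(g)=\max_{h\in H}\bigl|\widehat R_{\mathrm T}(g,h)-\widehat R_{\mathrm S}(g,h)\bigr| .$$

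We solve a more general task, the *histogram problem*. Its input consists of nonempty lists $G,H\subseteq\{0,1\}^n$ of VC dimension at most $d$, integer weights $w_i$, and integer offsets $\beta(h)$. Members of $G$ are called anchors. Let $W$ be a positive integer, polynomial in $n$, that bounds $\sum_i|w_i|$ and $\max_h|\beta(h)|$. For every $g\in G$, we must output the Laurent polynomial
$$Z_g(z)=\sum_{h\in H}z^{\beta(h)+w(g\triangle h)} .$$

For $G=H$ and $\beta=0$, the extreme exponents of $Z_g$ give $\widehat\varsigma(g)$ by (1). Here we can take $W=2q$. This equals $n$ when $n_{\mathrm S}=n_{\mathrm T}$ and never exceeds $n^2$.

**Theorem 2.** The histogram problem can be solved in expected time $\widetilde O(Wn^{5d/4+1})$ by an algorithm whose output is always correct.

**Theorem 3.** Suppose that $H$ is ample, or is contained in a given ample class of VC dimension at most $d$. Then the expected time can be reduced to $\widetilde O(Wn^{d+1})$.

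Both theorems are proved in Section 6. For a maximum class the profile has $\Theta(n^d)$ entries, so the coefficient of $d$ in Theorem 3 cannot be lowered. For equal sample sizes, the bound in Theorem 2 is polynomially below $n^{2d}$ for every $d\ge3$.

**Table 1.** Worst-case costs for $n_{\mathrm S}=n_{\mathrm T}$.

| Method | Anchors | Class | Cost |
|---|---|---|---|
| Scan of the list | one | any | $O(n^{d+1})$ |
| Enumeration of pairs | all | any | $\Omega(n^{2d})$ |
| Max-plus circuit with offsets | all | even ample | at least $n^{2d-2-o(1)}$ |
| Theorem 2 | all | any | $\widetilde O(n^{5d/4+2})$ |
| Theorem 3 | all | ample | $\widetilde O(n^{d+2})$ |

For the next statement, let $\epsilon$ be such that, with probability at least $1-\delta$, the quantities $\widehat R_{\mathrm S}(g,f_{\mathrm S})$, $\widehat R_{\mathrm S}(g,h)$ and $\widehat R_{\mathrm T}(g,h)$ are within $\epsilon$ of their expectations for all $g,h\in\mathcal H$. Standard VC bounds allow $\epsilon=O\bigl(\sqrt{(d+\log(1/\delta))/\min(n_{\mathrm S},n_{\mathrm T})}\bigr)$.

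**Corollary 4.** The following can be computed within the time of Theorem 2, or of Theorem 3 when it applies.

1. The empirical $\mathcal X$-disc, also with both hypotheses restricted to any given sublist of $H$.
2. A minimizer of $\widehat R_{\mathrm S}(g,f_{\mathrm S})+\widehat\varsigma(g)$.
3. The interval $[\min_V\widehat\varsigma-2\epsilon,\ \max_V\widehat\varsigma+2\epsilon]$, where $V$ consists of the anchors whose empirical source error is within $2\epsilon$ of the minimum. It contains $\varsigma$ with probability at least $1-\delta$.
4. For any labels on the sample and any binary Boolean operation $\varphi$, an empirical risk minimizer over $\{\varphi(g,h):g,h\in H\}$. Here $W=O(n)$.

*Proof.* Items 1–3 are read from a profile. On the event defining $\epsilon$, the pattern of $h_{\mathrm S}^*$ lies in $V$ and $|\widehat\varsigma(h_{\mathrm S}^*)-\varsigma|\le2\epsilon$, which gives the coverage. For item 4, use $2g_ih_i=g_i+h_i-\mathbf 1[g_i\ne h_i]$. Twice the number of errors then has the form $\beta'(g)+\beta(h)+w(g\triangle h)$, with bounded integer coefficients at each point. The histograms identify the best $g$, and one scan finds its partner. ∎

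## 5 Profile Computation for the 0-1 Loss

Choose a prime $p>\max(|H|,4W+1)$ of at most twice that size. The polynomial $z^{2W}Z_g(z)$ has degree at most $4W$ and coefficients in $\{0,\dots,|H|\}$. It is therefore determined by its values at $z=1,\dots,4W+1$ in $\mathbb F_p$. Fix one such $z$.

We will pass short tables of moments down a tree of nearby anchors. This arrangement resembles the downward pass of the fast multipole method (Greengard and Rokhlin 1987), but here the calculations are exact.

### 5.1 Moments

Write $h^S=\prod_{i\in S}h_i$. For a *weighting* $\mu:H\to\mathbb F_p$ and a point $g\in\{0,1\}^n$, define
$$M_\mu(g,S)=\sum_{h\in H}\mu(h)\,z^{w(g\triangle h)}\,h^S .$$
With $\mu_0(h)=z^{\beta(h)}$, the value we want is $Z_g(z)=M_{\mu_0}(g,\emptyset)$.

The first lemma is the known algebraic proof of the Sauer–Shelah lemma (Smolensky 1997; see also Moran and Rashtchian 2016).

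**Lemma 5.** For every $I\subseteq[n]$ there are integers $\alpha_{I,J}$, computable from $H|_I$, such that
$$h^I=\sum_{J\subseteq I,\ J\in\operatorname{sh}(H)}\alpha_{I,J}\,h^J\qquad\text{for all }h\in H.$$
In particular, the monomials of shattered sets span all functions $H\to\mathbb F_p$.

*Proof.* There is nothing to prove if $I$ is shattered. Otherwise some pattern $P\subseteq I$ is missing from $H|_I$, so $\prod_{i\in P}h_i\prod_{i\in I\setminus P}(1-h_i)$ vanishes on $H$. Expanding this product expresses $h^I$ through proper subsets of $I$, and we use induction. The last claim follows because the monomials span all functions on the cube. ∎

**Lemma 6.** Given $\mu$ and $g$, we can compute in time $\widetilde O(n^{d+1})$ the restriction $H|_I$ and the moment $M_\mu(g,I)$ for all $I$ with $|I|\le d+1$.

The proof is in Appendix A. The lemma supplies the first table, as well as $\operatorname{sh}(H)$ and all the coefficients $\alpha_{I,J}$ that we need.

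For a family $\mathcal D$ of subsets of $[n]$, let $\langle\mathcal D\rangle$ be the family of sets in $\operatorname{sh}(H)$ that lie inside some member of $\mathcal D$. The next lemma moves a table between anchors without consulting the list $H$.

**Lemma 7 (Transport).** Suppose that every member of $\mathcal D$ contains $g\triangle g'$. There is a linear map, independent of $\mu$, that takes the values of $M_\mu(g,\cdot)$ on $\langle\mathcal D\rangle$ to the values of $M_\mu(g',\cdot)$ on $\langle\mathcal D\rangle$. It can be applied in time $\widetilde O(n|\langle\mathcal D\rangle|)$.

*Proof.* First let $g\triangle g'=\{i\}$. Put $\zeta=z^{w_i}$ if $g_i=0$, and $\zeta=z^{-w_i}$ otherwise. Checking both values of $h_i$ gives
$$z^{w(g'\triangle h)}=z^{w(g\triangle h)}\bigl(\zeta+(\zeta^{-1}-\zeta)h_i\bigr).$$
Hence
$$M_\mu(g',S)=\zeta M_\mu(g,S)+(\zeta^{-1}-\zeta)\sum_J\alpha_{S\cup\{i\},J}\,M_\mu(g,J).$$
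For $S\in\langle\mathcal D\rangle$, the set $S\cup\{i\}$ has at most $d+1$ elements and lies in a member of $\mathcal D$. So the sum has at most $2^{d+1}$ terms, all indexed by $\langle\mathcal D\rangle$. In general, flip the elements of $g\triangle g'$ one at a time. ∎

Taking $\mathcal D=\{g\triangle g'\}$ gives a *locality* property: $M_\mu(g',\emptyset)$ is determined by the moments $M_\mu(g,S)$ of the shattered sets $S\subseteq g\triangle g'$.

### 5.2 The Tree of Anchors

Fix radii $n=t_0\ge t_1\ge\dots\ge t_L=1$, where $L=O(\log n)$. Given nested sets $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_L=[n]$, group the anchors by their restriction to $U_j$, and call the groups the *clusters of level $j$*. They form a tree whose leaves are single anchors. The *center* $c_C$ of a cluster $C$ is its first member in the list $G$.

**Lemma 8.** In expected time $\widetilde O(n^{d+1})$ we can choose the sets $U_j$ so that $|U_j|=\widetilde O(n/t_j)$, and so that $|g\triangle c_C|\le t_j$ for every cluster $C$ of level $j$ and every $g\in C$.

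This is the usual $\varepsilon$-net argument (Haussler and Welzl 1987); see Appendix B.

Let $c_j(g)$ be the center of the level-$j$ cluster containing $g$, so that $c_L(g)=g$. For a cluster $C$ of level $j\ge1$ with parent $C^-$, put $e_C=c_C\triangle c_{C^-}$. Since $c_C\in C^-$, we have $|e_C|\le t_{j-1}$.

We use one of two rules to decide which moments a cluster keeps:
$$\text{full rule: }\ D_j(g)=\bigcup_{k>j}\bigl(c_k(g)\triangle c_j(g)\bigr),\qquad\qquad\text{pruned rule: }\ D_j(g)=g\triangle c_j(g).$$
For a cluster $C$ of level $j$, define
$$K(C)=\langle\{D_j(g):g\in C\}\rangle,\qquad K^+(C)=\langle\{e_C\cup D_j(g):g\in C\}\rangle,$$
the latter only for $j\ge1$.

> **Algorithm 1: Histograms for all anchors**
>
> **Input:** $G$, $H$, $w$, $\beta$, the radii, and one of the two rules.
>
> **Preparation.** Compute the coefficients $\alpha_{I,J}$, the tree, and the families $K(C)$ and $K^+(C)$.
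>
> **Evaluation.** For $z=1,\dots,4W+1$:
>
> 1. Give the root $C$ the table $M_{\mu_0}(c_C,\cdot)$ on $K(C)$.
> 2. Visit the other clusters $C$ from the top down. Copy the parent's entries on $K^+(C)$, writing $0$ wherever the parent has no entry. Apply the transport map from $c_{C^-}$ to $c_C$, and keep the entries on $K(C)$.
> 3. At each leaf $\{g\}$, report the entry of $\emptyset$ as $Z_g(z)$.
>
> **Interpolation.** Recover each $Z_g$ from its values.

## 6 Theoretical Analysis

### 6.1 Size of the Tables

Let $\kappa_j(s)$ count the pairs $(C,S)$ in which $C$ has level $j$, $S\in K(C)$ and $|S|=s$.

**Lemma 9.** Under either rule, Algorithm 1 takes expected time
$$\widetilde O\Bigl(Wn\Bigl(n^d+\sum_{j=1}^L\sum_{s=0}^d\kappa_j(s)\,t_{j-1}^{\,d-s}\Bigr)\Bigr).$$

The proof, which includes the construction of the families, is in Appendix C.

Each anchor differs from its center in few places. However, different anchors in one cluster may differ from the center in unrelated places, which together cover the whole sample. The next lemma shows that, for our count, it is as if each of about $(n/t_j)^d$ clusters varied on only $t_j$ coordinates. Its proof uses the sampling method of Clarkson and Shor (1989).

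**Lemma 10.** Let $\gamma_j(s)$ count the pairs $(C,S)$ in which $C$ has level $j$, $|S|=s$, and $S\subseteq g\triangle c_C$ for some $g\in C$. For $0\le s\le d$,
$$\gamma_j(s)=\widetilde O\bigl((n/t_j)^d\,t_j^{\,s}\bigr).$$

*Proof.* Write $t=t_j$, and fix a witness $g$ for each pair. Let $X\subseteq[n]$ contain each index independently with probability $1/t$. Call a pair *seen* if
$$S\subseteq X,\qquad \bigl|(X\setminus S)\cap(g\triangle c_C)\bigr|\le4,\qquad |X\setminus S|\le4n/t .$$
The last two conditions depend only on indices outside $S$, and each fails with probability at most $1/4$ by Markov's inequality. Every pair is therefore seen with probability at least $t^{-s}/2$.

Now fix an $X$ for which some pair is seen, so that $|X|\le4n/t+d$. The restriction of a witness to $U_j\cup X$ determines $C$, hence $c_C$, and hence $X\cap(g\triangle c_C)$. For a seen pair, this last set contains $S$ and has at most $d+4$ elements. By (2) applied to $G$, at most
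$$2^{d+4}\bigl(|U_j|+4n/t+d+1\bigr)^d=\widetilde O\bigl((n/t)^d\bigr)$$
pairs are seen. Taking expectations proves the lemma. ∎

### 6.2 Arbitrary Classes

*Proof of Theorem 2.* We use the full rule. Then $D_j(g)$ is the set of coordinates on which the sequence $c_j(g),\dots,c_L(g)$ is not constant. For $g$ in a cluster $C$ of level $j$, it follows that $D_{j-1}(g)=e_C\cup D_j(g)$. Thus every cluster $A$ of level less than $L$ satisfies
$$K(A)=\bigcup_{C\text{ child of }A}K^+(C).\tag{3}$$
So no entry is ever missing in Step 2. By Lemma 7 and induction, the table of $C$ is $M_{\mu_0}(c_C,\cdot)$, and the output is correct.

Put $u=n^{1/4}$, $L=4$ and $t_j=u^{4-j}$. Lemma 10 becomes $\gamma_j(s)=\widetilde O(u^{jd+(4-j)s})$. By Lemma 9, it suffices to show that $\kappa_j(s)\,t_{j-1}^{d-s}=\widetilde O(u^{5d})$ at each level.

*Level 1.* There are $\gamma_1(0)=\widetilde O(u^d)$ clusters, so $\kappa_1(s)=\widetilde O(u^{d+4s})$. Multiplying by $t_0^{d-s}=u^{4d-4s}$ gives $\widetilde O(u^{5d})$.

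*Level 2.* For $g\in C$ we have $D_2(g)=(c_3(g)\triangle c_C)\cup(g\triangle c_C)$, and both $c_3(g)$ and $g$ belong to $C$. An $s$-subset of this union has at least $\lceil s/2\rceil$ elements in one of the two parts. Choosing its other elements freely gives
$$\kappa_2(s)\le\gamma_2(\lceil s/2\rceil)\,n^{\lfloor s/2\rfloor}=\widetilde O(u^{2d+3s}).$$
Multiplying by $t_1^{d-s}=u^{3d-3s}$ gives $\widetilde O(u^{5d})$.

*Level 3.* Here $D_3(g)=g\triangle c_C$, so $\kappa_3(s)\le\gamma_3(s)=\widetilde O(u^{3d+s})$. Multiplying by $t_2^{d-s}=u^{2d-2s}$ gives $\widetilde O(u^{5d-s})$.

*Level 4.* Only $s=0$ occurs, and $\kappa_4(0)\,t_3^d=|G|\,u^d=O(u^{5d})$. ∎

### 6.3 Ample Classes

The full rule is expensive because a coordinate can be flipped on the way to an anchor and later flipped back. Such detours create moments that Lemma 10 does not control. The pruned rule discards these moments and substitutes zeros, so its intermediate tables are generally wrong. We show that, for an ample class, the errors cancel at every leaf.

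*Proof of Theorem 3.* If $H$ lies in a given ample class, replace $H$ by that class and extend $\mu_0$ by zero. So we may assume that $H$ is ample. Use the pruned rule, with $L=\lceil\log_2n\rceil$ and $t_j=\max(n/2^j,1)$.

For every $c\in\{0,1\}^n$, consider the linear map
$$\mu\longmapsto\bigl(M_\mu(c,S)\bigr)_{S\in\operatorname{sh}(H)} .\tag{4}$$
If all these moments vanish, Lemma 5 shows that $\mu(h)z^{w(c\triangle h)}=0$ for every $h$. Since $z\ne0$, the map is injective. Since $|H|=|\operatorname{sh}(H)|$, it is bijective. In other words, *every* table is the table of some weighting.

We claim that each cluster $C$ has a weighting $\mu_C$ with two properties:

- (a) the computed table of $C$ equals $M_{\mu_C}(c_C,\cdot)$ on $K(C)$;
- (b) $M_{\mu_C}(g,\emptyset)=Z_g(z)$ for every $g\in C$.

At the root, take $\mu_0$. Suppose that the claim holds for the parent $C^-$ of $C$. Extend the parent's table by zeros to all of $\operatorname{sh}(H)$. Because (4) is bijective, the result equals $M_{\mu_C}(c_{C^-},\cdot)$ for some weighting $\mu_C$. Step 2 transports exactly the restriction of this table to $K^+(C)$, so Lemma 7 gives (a).

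For (b), let $g\in C\subseteq C^-$. Every shattered subset of $g\triangle c_{C^-}$ belongs to $K(C^-)$. On those sets, $\mu_C$ and $\mu_{C^-}$ have the same moments at $c_{C^-}$. Locality gives
$$M_{\mu_C}(g,\emptyset)=M_{\mu_{C^-}}(g,\emptyset)=Z_g(z).$$

At a leaf, (a) and (b) together show that the output is correct. The weightings $\mu_C$ appear only in this proof and are never computed.

Finally, the pruned rule has $\kappa_j(s)\le\gamma_j(s)$, and our radii satisfy $t_{j-1}\le2t_j$. Lemma 10 gives $\kappa_j(s)\,t_{j-1}^{d-s}=\widetilde O(n^d)$, and Lemma 9 completes the proof. ∎

## 7 Comparison with Dynamic Programming

The profile is defined by maximization, so one might hope to compute it by sharing partial maxima between anchors, without counting or subtraction. We model this approach as follows.

A *max-plus circuit* is a directed acyclic graph with a real length on each edge. It has an input node for each $h\in H$, which has no incoming edges and carries $\beta(h)$. Every other node takes the maximum, over its incoming edges, of the value at the tail plus the length. The graph and its lengths may depend arbitrarily on the class and the weights.

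**Theorem 11.** Fix $d\ge2$. For all large $n$ there is an ample class $H\subseteq\{0,1\}^n$ of VC dimension $d$ with the following property. Any max-plus circuit that outputs
$$\max_{h\in H}\bigl(\beta(h)+|g\triangle h|\bigr)\qquad\text{for every }g\in H,$$
correctly for all $\beta\in\{-n,n\}^H$, has $\Omega(n^{2d-2}/\log^{4d}n)$ edges.

The proof is in Appendix D. The weights $w_i=1$ arise in (1) when the $n$ points form the target sample and all hypotheses agree on a source sample of the same size.

Theorem 3 solves the same instances in time $\widetilde O(n^{d+2})$. For large $d$, cancellation therefore gives a nearly quadratic advantage over every such circuit. The lower bound does not cover algorithms that branch on the offsets.

## 8 Conclusion

Releasing the anchor of S-disc does not square the worst-case cost of exhaustive search. Up to an additive constant, the exponent rises from $d$ to at most $5d/4$ for every class of VC dimension $d$, and it stays at $d$ for ample classes.

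These results are asymptotic, and their hidden factors grow quickly with $d$. They are also measured against the Sauer–Shelah bound, so pair enumeration can still be faster for a class with few patterns. We do not know whether $n^{d+O(1)}$ is attainable for all classes. The only place where our proof uses ampleness is the surjectivity of (4).

## Appendix A: Proof of Lemma 6

Give each $h\in H$ the mass $\mu(h)z^{w(g\triangle h)}$. For $b=2^{\lceil\log_2n\rceil},\dots,2,1$, divide $[n]$ into dyadic blocks of length at most $b$. For each union $U$ of at most $d+1$ blocks, store the list $H|_U$ together with the total mass of each pattern. Patterns of total mass zero are kept.

There are $O((n/b)^{d+1})$ such unions. By (2), each list has $O(b^d)$ patterns, of length $O(b)$. Each $U$ lies in a union of at most $d+1$ blocks at the preceding scale, so its list is obtained from an earlier one by restricting, sorting and merging. One scale therefore costs
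$$\widetilde O\bigl((n/b)^{d+1}b^{d+1}\bigr)=\widetilde O(n^{d+1}),$$
and there are $O(\log n)$ scales. At $b=1$ we have $H|_I$ for every $|I|\le d+1$. The moment $M_\mu(g,I)$ is the mass of the all-ones pattern, or zero if that pattern is absent. ∎

## Appendix B: Proof of Lemma 8

The conditions are immediate at levels $0$ and $L$. For $0<j<L$, form $U_j$ by adding to $U_{j-1}$ a sample of $\lceil(n/t_j)\ln(2|G|^2)\rceil$ independent uniform indices. Two anchors at distance more than $t_j$ agree on this sample with probability at most $1/(2|G|^2)$. So the distance condition holds with probability at least $1/2$.

We can form the clusters and check the distances to their centers in time $\widetilde O(n|G|)$, and we resample if the check fails. The radii are nonincreasing and $L=O(\log n)$, so $|U_j|=\widetilde O(n/t_j)$. ∎

## Appendix C: Proof of Lemma 9

Let $B=\sum_{j=1}^L\sum_{s=0}^d\kappa_j(s)\,t_{j-1}^{d-s}$. We build the families from the leaves upward, starting with $K(C)=\{\emptyset\}$.

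Every $S\in K^+(C)$ is the disjoint union of $S\setminus e_C\in K(C)$ and a subset of $e_C$. So we obtain $K^+(C)$ by listing the sets $S'\cup S''$ with
$$S'\in K(C),\qquad S''\subseteq e_C,\qquad |S'|+|S''|\le d,$$
and keeping the shattered ones. At level $j$ we have $|e_C|\le t_{j-1}$, so $O(B)$ sets are listed in total. In particular, $\sum_C|K^+(C)|=O(B)$.

Under the full rule, (3) now gives the family of the parent.

Under the pruned rule, we also maintain, for shattered $S$, the integer counts
$$\nu_C(S)=\bigl|\{g\in C:S\subseteq g\triangle c_C\}\bigr| .$$
Their support is exactly $K(C)$. Since $g\triangle c_{C^-}=(g\triangle c_C)\triangle e_C$, inclusion–exclusion shows that the child $C$ contributes
$$\sum_{J\subseteq S\cap e_C}(-1)^{|J|}\,\nu_C\bigl((S\setminus e_C)\cup J\bigr)$$
to $\nu_{C^-}(S)$. The contribution is zero unless $S\in K^+(C)$, because $g\triangle c_{C^-}\subseteq e_C\cup(g\triangle c_C)$. Adding the contributions gives $\nu_{C^-}$ and hence $K(C^-)$.

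With tables stored in balanced search trees, the preparation takes expected time $\widetilde O(n^{d+1}+B)$ under either rule. For each $z$, Step 1 costs $\widetilde O(n^{d+1})$ by Lemma 6, and Step 2 costs $\widetilde O(nB)$ by Lemma 7.

A polynomial of degree $O(W)$ can be interpolated in $\widetilde O(W)$ field operations (von zur Gathen and Gerhard 2013, Chapter 10), so the last stage costs $\widetilde O(W|G|)$. The prime $p$ has $O(\log n)$ bits and can be found by a sieve within the stated time. ∎

## Appendix D: Proof of Theorem 11

**A sparse family.** Put $t=\lceil(d+1)\log_2n\rceil$ and $N=\lfloor(n/t^2)^d/4\rfloor$. Draw $N$ independent uniform $t$-subsets of $[n]$. We use three estimates.

- Two of the sets share at least $d$ points with probability at most $(t^2/n)^d$. The expected number of such unordered pairs is at most $N/8$. With probability at least $3/4$, there are at most $N/2$ of them.
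- Two of the sets intersect with probability at most $t^2/n$. With probability at least $3/4$, at most $4N^2t^2/n$ ordered pairs of different draws intersect.
- A fixed set of at most $n/2$ points contains a given draw with probability at most $2^{-t}$. The probability that some such set contains $n$ draws is at most $2^n(N2^{-t})^n\le(2/n)^n$.

For large $n$, some outcome satisfies all three bounds. Delete one draw from each pair of the first kind. The remaining family $F$ has between $N/2$ and $N$ members and satisfies:

1. distinct members share fewer than $d$ points;
2. there are $\Omega(N^2)$ ordered pairs of disjoint members;
3. every set of at most $n/2$ points contains fewer than $n$ members.

**An ample class containing it.** For $f\in F$, let $H_f$ consist of the sets $P\cup J$, where $P$ is an initial segment of $f$, possibly empty, and $J\subseteq f$ has fewer than $d$ elements. Put $H=\bigcup_{f\in F}H_f$. Then $F\subseteq H$.

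A member of $H_f$ other than $f$ is specified by the first element of $f$ that it omits, together with the at most $d-1$ later elements that it contains. Thus $|H_f|=\sum_{s\le d}\binom ts$. Since $H_f$ contains all subsets of $f$ of size less than $d$, it has exactly $\binom td$ members of size at least $d$. By property 1, no set of size at least $d$ lies in two members of $F$. Hence $|H|$ equals the number of sets of size at most $d$ that lie in a member of $F$.

Every shattered set lies in some $f\in F$. It cannot have $d+1$ elements: a member of $H$ containing its last $d$ elements belongs to $H_f$, and must then contain its first element too. Therefore $|\operatorname{sh}(H)|\le|H|$. Lemma 5 gives the reverse inequality. So $H$ is ample, and it has VC dimension $d$.

**Path lengths.** Consider a correct circuit, and let $\ell(h,g)$ be the length of a longest path from input $h$ to output $g$, or $-\infty$ if there is none. Output $g$ computes $\max_h(\beta(h)+\ell(h,g))$.

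Set $\beta(h)=n$ and all other offsets to $-n$. The correct output is $n+|g\triangle h|$, so $\ell(h,g)\le|g\triangle h|$ for all $g$ and $h$. The other inputs then contribute at most $0$, which forces $\ell(h,g)=|g\triangle h|$. For $g,h\in F$, this length is at most $2t$, with equality exactly when $g$ and $h$ are disjoint.

**Counting edges.** We adapt the argument of Nechiporuk, Mehlhorn and Pippenger for OR-circuits (see Jukna and Sergeev 2013). Consider only inputs and outputs in $F$. For a node $v$ reachable from these inputs, let $\pi(v)$ be the greatest length of a path from one of them to $v$. Let $I(v)$ be the set of inputs attaining this length. Let $O(v)$ be the set of outputs reachable from $v$ by a path of length $2t-\pi(v)$.

Every member of $I(v)$ is disjoint from every member of $O(v)$. The union of one of these two families therefore has at most $n/2$ points, and property 3 gives
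$$\min(|I(v)|,|O(v)|)<n .\tag{5}$$

For each disjoint pair $(h,g)$, choose a path of length $2t$ from input $h$ to output $g$. Every node $v$ on it has $h\in I(v)$ and $g\in O(v)$, since otherwise replacing the first part of the path would give a path longer than $2t$.

At most $nN$ pairs have a path that ends at a node with $|I|<n$. Every other path starts with $|I|=1$ and ends with $|I|\ge n$, so it has an edge $(v,v')$ with $|I(v)|<n\le|I(v')|$. Charge the pair to this edge. By (5), $|O(v')|<n$. The pairs charged to the edge lie in $I(v)\times O(v')$, so there are fewer than $n^2$ of them.

For $d\ge2$ we have $nN=o(N^2)$. By property 2, the circuit therefore has $\Omega(N^2/n^2)=\Omega(n^{2d-2}/\log^{4d}n)$ edges. ∎
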